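# Defender-Attacker-Target Game with Several Defenders: Salvo versus Staggered Open-Loop Interception

Claude

*Autonomous unpublished manuscript*

**Abstract**

A planar linearized defender-attacker-target problem with a non-moving target and $N$ defenders is studied. The attacker has a controller of arbitrary order and a bounded control energy, and it must satisfy a terminal inequality constraint. The defenders fix their interception instants and aim points in advance, without randomization. The question is whether they can guarantee a smaller miss distance by arriving at different instants than by arriving in a salvo.

If the attacker's zero control satisfies the terminal constraint, the best salvo is shown to be strictly better than every staggered plan. For other initial positions, a salvo is optimal if the controller's ramp response is positive and log-concave, and it is within 8% of the optimum for every controller. The main step is a proof of Bang's affine plank conjecture, with its equality case, for a ball of any dimension cut by a slab that contains its center. If the energy bound is replaced by an amplitude bound, optimality of a salvo for all controllers and initial positions is shown to be equivalent to Bang's conjecture for all convex bodies. A numerical example is given.

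# 1 Introduction

In a defender-attacker-target problem, the attacker must avoid a defender and still be able to hit its target. Linear games of this type with hard control constraints were solved in (Lipman & Shinar, 1995; Rubinsky & Gutman, 2014). In (Turetsky & Glizer, 2018), an open-loop saddle point was derived for a linear-quadratic game with one defender and controllers of arbitrary orders. There, the need to hit the target confines the attacker's control to a slab in $L_2$.

Suppose now that several defenders are available. They can meet the attacker together and divide its range of maneuver among themselves, as in coverage-based guidance (Su, Li, & Chen, 2017). They can also meet it one after another. In (Shaferman & Oshman, 2016), such staggering is exploited to pass information from a leading interceptor to a trailing one. However, staggering might help even without information. An attacker that dodges one defender spends energy and leaves its course, and the return to the target could carry it into the next defender. In the present paper, we ask whether this mechanism can improve the guaranteed result.

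Each defender captures the attacker on a *plank* in the control space, i.e., a set between two parallel hyperplanes. The relative width of a plank is its width divided by the width, in the same direction, of the body to be covered. It was conjectured in (Bang, 1951) that the relative widths of planks covering a convex body sum to at least one. This is known in the following cases:

- bodies of constant width, by Bang's own theorem;
- centrally symmetric bodies (Ball, 1991);
- special families of planks, such as those with only two directions (Gardner, 1988).

The general conjecture is open (Verreault, 2026; Akopyan & Polyanskii, 2026). In (Bakaev & Yehudayoff, 2026), the lower bound $2/(1+\sqrt n)$ was obtained in dimension $n$. A refinement given there reaches one only if the body is symmetric or its difference body is an ellipsoid.

Without the target, our question is answered by Bang's theorem. The target destroys the symmetry: the admissible controls form a spherical segment, for instance a half-ball. We prove the conjecture for all segments containing the center of the ball, and we show that equality forces the planks to be parallel. For the other segments, we obtain a bound greater than $25/27$. To our knowledge, the sharp inequality is new even for a half-disc. We use a matrix theorem of (Ball, 1991), which finds an uncovered point in every translate of a certain ellipsoid. The new step is to fit this ellipsoid into the non-symmetric segment.

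The paper is organized as follows. The problem is stated and reduced in Section 2. The best salvo is derived in Section 3. The plank inequalities are proven in Section 4 and applied to the game in Section 5. A hard control constraint is treated in Section 6, and the first-order controller in Section 7. Section 8 contains conclusions and the remaining open case.

# 2 Problem Statement

## 2.1 Engagement model

We use the attacker model of (Turetsky & Glizer, 2018). The engagement is planar and is linearized about the initial line of sight. The attacker's lateral acceleration is produced from its scalar control $u$ by a controller with a non-zero proper rational transfer function $F(s)$.

Let $k(t)$ be the *ramp response* of the controller, i.e., the inverse Laplace transform of $F(s)/s^2$. This function is analytic, vanishes on no interval, and satisfies $k(0)=0$. The attacker's lateral coordinate is

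$$y_e(t)=y^0(t)+\langle h_t,u\rangle,\qquad h_t(\tau)=\begin{cases}k(t-\tau),&\tau\le t,\\0,&\tau>t,\end{cases}\tag{1}$$

where $y^0$ is the uncontrolled trajectory, and the inner product is that of $L_2[0,t_f]$.

All interceptions take place by the time $t_f$. The attacker arrives at the target's range at $t_f+t_c$, $t_c>0$, and its control on the last interval is bounded by $a_e^{\max}>0$. It can hit the target if and only if

$$|w_0+\langle g,u\rangle|\le m,\tag{2}$$

where

$$g(\tau)=k(t_f+t_c-\tau),\qquad w_0=y^0(t_f+t_c),\qquad m=a_e^{\max}\int_0^{t_c}|k(t)|dt>0.$$

The value $w_0$ is determined by the initial heading.

Capture cannot be guaranteed against an unbounded control. Therefore, we replace the energy penalty of the cited paper with a budget $R>0$. The set of admissible attacker's controls is

$$U=\{u\in L_2[0,t_f]:\ \|u\|\le R,\ |w_0+\langle g,u\rangle|\le m\}.$$

Denote

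$$\sigma=\frac{\max\{|w_0|-m,0\}}{R\|g\|},\qquad \gamma=1-\frac{4\sigma}{27(1+\sigma)}.\tag{3}$$

Thus, $\sigma R$ is the least norm of a control satisfying (2). We assume that $\sigma<1$, since otherwise $U$ has at most one element. Then $25/27<\gamma\le1$. The attacker is called *on course* if $|w_0|\le m$, in which case $\gamma=1$.

Let $\mathcal T\subset(0,t_f]$ be a non-empty compact set of feasible interception instants. Let a continuous function $r(t)>0$ be the lethal radius at the instant $t$. The $i$-th defender chooses $t_i\in\mathcal T$ by its speed or launch time. By its open-loop control, it chooses its lateral coordinate $y_i\in\mathbb R$ at this instant.

The collection $\pi=\{(t_i,y_i)\}_{i=1}^N$ is called a *plan*. It is a *salvo* if $t_1=\dots=t_N$, and it is *staggered* otherwise. The guaranteed result of a plan is

$$J(\pi)=\sup_{u\in U}\ \min_{1\le i\le N}\frac{|y_e(t_i)-y_i|}{r(t_i)}.\tag{4}$$

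Capture is guaranteed if and only if $J(\pi)\le1$. We denote by $V_N$ the infimum of (4) over all plans, and by $V_N^s$ its infimum over the salvos.

**Remark 1** *The game is considered from the defenders' viewpoint: $V_N$ is its upper value in pure open-loop strategies. As in (Turetsky & Glizer, 2018), the defenders have no hard control constraints. Such constraints can only increase $V_N$, so the lower bounds below remain valid under them.*

## 2.2 Game reduction

Put $x=u/R$. Let $e=-g/\|g\|$ if $w_0\ge0$, and $e=g/\|g\|$ otherwise. Then $U=RK$, where

$$K=\{x:\ \|x\|\le1,\ a\le\langle e,x\rangle\le b\},\tag{5}$$

$$a=\max\Big\{-1,\frac{|w_0|-m}{R\|g\|}\Big\},\qquad b=\min\Big\{1,\frac{|w_0|+m}{R\|g\|}\Big\}.$$

These numbers satisfy

$$-1\le a<b\le1,\qquad a+b\ge0,\qquad b>0,\qquad\sigma=\max\{a,0\}.\tag{6}$$

The geometric statements below hold for the *spherical segment* (5)–(6) in any real Hilbert space of dimension at least two. Every intersection of the unit ball with a slab that has a non-empty interior takes this form for a proper sign of $e$.

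For $f\ne0$, denote $W_K(f)=\max_K\langle f,\cdot\rangle-\min_K\langle f,\cdot\rangle>0$. Any plank can be written as

$$P_i=\{x:\ |\langle f_i,x\rangle-\mu_i|\le\lambda_i\},\qquad W_K(f_i)=2,\quad\lambda_i>0,\tag{7}$$

and then $\lambda_i$ is its relative width.

The attainable values of $y_e(t)$ form an interval, called the *corridor*, of length $W(t)=RW_K(h_t)$. Due to (4), the sets $\{x:|y_e(t_i)-y_i|\le J(\pi)r(t_i)\}$ cover $K$. Finitely many hyperplanes cannot cover $K$, so $J(\pi)>0$. Thus, every plan yields a covering of $K$ by planks with the normals $h_{t_i}$ and the relative widths

$$\lambda_i=\frac{2J(\pi)r(t_i)}{W(t_i)}.\tag{8}$$

## 2.3 Solution stages

First, we find the corridor and the chords of $K$ which realize its width. Then, we average these chords into an ellipsoid and inscribe it into $K$. This gives a lower bound for $\sum\lambda_i$ and, by (8), for $J(\pi)$. Finally, the equality case identifies the optimal plans.

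# 3 Salvo Solution

Denote $\rho(q)=\sqrt{1-q^2}$. Write a vector $f\ne0$ as $f=ce+v$, where $v\perp e$. Put $\omega=v/\|v\|$; if $v=0$, let $\omega$ be any unit vector orthogonal to $e$. Let $q^\pm$ be the point of $[a,b]$ nearest to $\pm c/\|f\|$.

**Proposition 1** *The function $\langle f,\cdot\rangle$ attains its maximum and minimum over $K$ at the points $x^\pm=q^\pm e\pm\rho(q^\pm)\omega$, respectively. Consequently,*

$$W_K(f)=c(q^+-q^-)+\|v\|\big(\rho(q^+)+\rho(q^-)\big).\tag{9}$$

**Proof.** On the section $\langle e,x\rangle=q$ of the ball, the maximum of $\pm\langle f,x\rangle$ equals $\pm cq+\|v\|\rho(q)$. This function of $q$ is concave, and its maximum over $[-1,1]$ is attained at $q=\pm c/\|f\|$. □

We associate with $f$ the half-chord $d=(x^+-x^-)/2$. It has the form

$$d=\xi\omega+\operatorname{sign}(c)\,\eta e,\qquad \xi=\frac{\rho(q^+)+\rho(q^-)}2,\qquad\eta=\frac{|q^+-q^-|}2\le\frac{b-a}2.\tag{10}$$

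Since $b>0$, the lower end of the chord has the height

$$p=\min\{q^+,q^-\}=\max\{a,-|c|/\|f\|\}.\tag{11}$$

Both points $(-\rho(p),p)$ and $(-\rho(p)+2\xi,p+2\eta)$ lie on the unit circle, which yields

$$\xi^2+\eta^2=\rho(p)\xi-p\eta.\tag{12}$$

For the normals $f_j$ in (7), all these quantities are supplied with the index $j$. Note that

$$\langle f_j,d_j\rangle=1,\qquad|\langle f_i,d_j\rangle|\le1.\tag{13}$$

**Proposition 2** *The best result of a salvo is*

$$V_N^s=\frac1{2N}\min_{t\in\mathcal T}\frac{W(t)}{r(t)}.\tag{14}$$

*A salvo attains it if and only if its instant minimizes $W/r$ and its aim points are the midpoints of the $N$ equal parts of the corridor.*

**Proof.** The map $t\mapsto h_t$ is continuous in $L_2$. Hence, $W$ is continuous and the minimum exists. If $N$ intervals of length $2\ell$ cover an interval of length $W(t)$, then $\ell\ge W(t)/(2N)$. Equality holds exactly when they tile it. □

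# 4 Plank Coverings of a Spherical Segment

## 4.1 Inscribed ellipsoid

Let $\theta_j>0$ and $\sum_{j=1}^N\theta_j=1$. Denote

$$\bar\xi=\Big(\sum_j\theta_j\xi_j^2\Big)^{1/2},\qquad\bar\eta=\Big(\sum_j\theta_j\eta_j^2\Big)^{1/2}.$$

**Lemma 1** *There exists $p\in[a,b]$ such that $X=\gamma\bar\xi$ and $Y=\gamma\bar\eta$ satisfy*

$$0<X^2+Y^2\le\rho(p)X-pY,\qquad Y\le(b-a)/2.\tag{15}$$

**Proof.** The positivity and the last inequality follow from $d_j\neq 0$ and (10).

**Case (i): $a\le0$.** Here $\gamma=1$ and, by (11), $p_j\in[a,0]$. Put $p=-(\sum\theta_jp_j^2)^{1/2}\in[a,0]$, so that $\sum\theta_j\rho^2(p_j)=\rho^2(p)$. By (12) and the Cauchy–Schwarz inequality,

$$\bar\xi^2+\bar\eta^2=\sum_j\theta_j\rho(p_j)\xi_j+\sum_j\theta_j|p_j|\eta_j\le\rho(p)\bar\xi+|p|\bar\eta,$$

which is (15).

**Case (ii): $a>0$.** Here $p_j=a$ for all $j$, and we take $p=a$. Denote $\rho_0=\rho(a)$ and $\kappa=(1-a)/(1+a)$. Then

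$$\sqrt\kappa\,\rho_0=1-a,\qquad a\sqrt\kappa=\rho_0(1-\kappa)/2.$$

Since $\eta_j\le(1-a)/2$, we have $a\eta_j\ge2a\eta_j^2/(1-a)$. Thus, (12) gives $\xi_j^2+\eta_j^2/\kappa\le\rho_0\xi_j$. Averaging and using $\sum\theta_j\xi_j\le\bar\xi$, we obtain

$$\bar\xi^2+\bar\eta^2/\kappa\le\rho_0\bar\xi.\tag{16}$$

Due to (10), $\bar\xi\ge\rho_0/2$ and $\bar\eta\le\sqrt\kappa\rho_0/2$. Hence, $\zeta=\bar\eta/(\sqrt\kappa\,\bar\xi)$ belongs to $[0,1]$, and (16) reads $\bar\xi\le\rho_0/(1+\zeta^2)$. Therefore,

$$\frac{\rho_0\bar\xi-a\bar\eta}{\bar\xi^2+\bar\eta^2}\ge\frac{\big(1-(1-\kappa)\zeta/2\big)(1+\zeta^2)}{1+\kappa\zeta^2}=1-\frac{(1-\kappa)\zeta(1-\zeta)^2}{2(1+\kappa\zeta^2)}.$$

Since $\zeta(1-\zeta)^2\le4/27$ and $(1-\kappa)/2=a/(1+a)$, the right-hand side is at least $\gamma$. This proves (15). □

Geometrically, (15) says that a line segment with the half-vector $(X,Y)$ fits into the planar section of $K$. The next lemma shows that an ellipsoid with the same height and no larger diameter also fits.

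**Lemma 2** *Let $X,Y\ge0$ and $p\in[a,b]$ satisfy (15). Let $Q$ be a non-negative self-adjoint operator with*

$$\|Q\|\le X^2+Y^2,\qquad\langle Qe,e\rangle=Y^2.$$

*Let $E$ be a set such that $\langle f,x\rangle^2\le\langle Qf,f\rangle$ for all $x\in E$ and all $f$. Then $x_0+E\subset K$ for some $x_0$.*

**Proof.** By increasing $X$, which preserves the assumptions on $Q$, we can assume that

$$L\triangleq X^2+Y^2=\rho(p)X-pY.$$

Then the planar vector $(X-\rho(p),\,p+Y)$ is orthogonal to $(X,Y)$, and its squared length is $1-L$. Hence, $L\le1$ and

$$|p+Y|=X\sqrt{(1-L)/L}.\tag{17}$$

If $a+Y\le0$, we take $x_0=0$. Indeed, every $x\in E$ satisfies $\|x\|\le\sqrt L\le1$ and $|\langle e,x\rangle|\le Y\le-a\le b$.

Let $a+Y>0$. Then $X>0$ by (17). The operator $M=LI-Q$ is non-negative, and $\langle Me,e\rangle=X^2$. Put

$$x_0=\frac{a+Y}{X^2}Me.$$

Since $\langle e,x_0\rangle=a+Y$, the values of $\langle e,\cdot\rangle$ on $x_0+E$ lie in $[a,a+2Y]\subset[a,b]$.

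Now, let $\|f\|=1$ and $\delta=\langle Qf,f\rangle/L\in[0,1]$. The Cauchy–Schwarz inequality for $M$ gives $|\langle Me,f\rangle|\le X\sqrt{L(1-\delta)}$. Using $a+Y\le p+Y$ and (17), we obtain for every $x\in E$

$$\langle f,x_0+x\rangle\le\sqrt{1-L}\sqrt{1-\delta}+\sqrt L\sqrt\delta\le1.$$

Thus, $x_0+E$ lies in the unit ball. □

## 4.2 Plank inequality

We use the following known result.

**Proposition 3** (Ball, 1991, Theorem 8) *Let $(a_{ij})$ be a real $(N\times N)$-matrix with $a_{ii}=1$. Let $m_i$ be real numbers, and let $\theta_i>0$. Then there exist real numbers $\alpha_j$ such that*

$$\sum_j\frac{\alpha_j^2}{\theta_j}\le\sum_j\theta_j,\qquad\Big|\sum_ja_{ij}\alpha_j-m_i\Big|\ge\theta_i,\quad i=1,\dots,N.$$

**Theorem 1** *If the planks (7) cover the segment (5)–(6), then $\sum_i\lambda_i\ge\gamma$. In particular, if the segment contains the center of the ball, then $\sum_i\lambda_i\ge1$.*

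**Proof.** Assume that $\Lambda=\sum\lambda_i<\gamma$, and put $\theta_i=\lambda_i/\Lambda$. Define

$$E=\Big\{\gamma\sum_j\alpha_jd_j:\ \sum_j\frac{\alpha_j^2}{\theta_j}\le1\Big\},\qquad Qf=\gamma^2\sum_j\theta_j\langle d_j,f\rangle d_j.\tag{18}$$

By the Cauchy–Schwarz inequality, $\langle f,x\rangle^2\le\langle Qf,f\rangle$ for $x\in E$. With $X,Y$ from Lemma 1, we have $\|Q\|\le\operatorname{tr}Q=X^2+Y^2$ and $\langle Qe,e\rangle=Y^2$. By Lemma 2, $x_0+E\subset K$ for some $x_0$.

Due to (13), Proposition 3 is applicable with $a_{ij}=\langle f_i,d_j\rangle$ and $m_i=(\mu_i-\langle f_i,x_0\rangle)/\gamma$. It yields a point $x\in x_0+E$ such that

$$|\langle f_i,x\rangle-\mu_i|\ge\gamma\theta_i>\lambda_i,\qquad i=1,\dots,N.$$

This point of $K$ is not covered, which is a contradiction. □

## 4.3 Equality case

**Theorem 2** *Let $a\le0$. If the planks (7) cover $K$ and $\sum_i\lambda_i=1$, then all the planks are parallel.*

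**Proof.** Assume the contrary. Then not all $f_j$ are parallel to $e$, and we can assume that $v_1\ne0$.

**Case (i): the vectors $d_j$ are not all parallel.** For $\varepsilon>0$, put $d_1'=d_1+\varepsilon\omega_1$, and $d_j'=d_j$ for $j>1$. The numbers $\beta_j=\langle f_j,d_j'\rangle$ are $\beta_1=1+\varepsilon\|v_1\|$, and $\beta_j=1$ for $j>1$. Hence, $\Lambda=\sum\lambda_j/\beta_j<1$.

Put $\theta_j=\lambda_j/(\beta_j\Lambda)$. Let $X,Y$ be given by Lemma 1 for these weights and the original vectors $d_j$. Let $E',Q'$ be given by (18) for these weights, $\gamma=1$ and the vectors $d_j'$. Since $\omega_1\perp e$, we have $\langle Q'e,e\rangle=Y^2$.

As $\varepsilon\to0$, the operator $Q'$ tends to $Q_0=\sum\lambda_j\langle d_j,\cdot\rangle d_j$, and $X^2+Y^2$ tends to $\operatorname{tr}Q_0$. The rank of $Q_0$ is at least two, so $\|Q_0\|<\operatorname{tr}Q_0$. Therefore, $\|Q'\|\le X^2+Y^2$ for small $\varepsilon$, and Lemma 2 gives $x_0+E'\subset K$.

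Proposition 3 with $a_{ij}=\langle f_i,d_j'\rangle/\beta_i$ now yields a point $x\in K$ with

$$|\langle f_i,x\rangle-\mu_i|\ge\beta_i\theta_i=\lambda_i/\Lambda>\lambda_i,\qquad i=1,\dots,N,$$

which is a contradiction.

**Case (ii): the vectors $d_j$ are all parallel.** By (13), $d_j=\pm d_1$.

Suppose that $\eta_1=0$. Then $\eta_j=0$ for all $j$. Since $a\le0<b$, this implies $c_j=0$. Hence, each $f_j$ is parallel to $d_j$, contrary to the assumption.

Thus, $\eta_1>0$. Consequently, all points of the chord $S=[x_1^-,x_1^+]$, except for its ends, are interior points of $K$. Each function $\langle f_j,\cdot\rangle$ varies by 2 along $S$, so $P_j$ covers at most the fraction $\lambda_j$ of $S$. Since $\sum\lambda_j=1$, the intervals $P_j\cap S$ have positive lengths and tile $S$.

A common end of two consecutive intervals lies on the boundaries of the two corresponding planks and belongs to no other plank. These two planks must therefore cover a neighborhood of this point. This is impossible if their normals are linearly independent, because some direction then leaves both planks. Hence, consecutive planks are parallel, and so are all the planks. This contradiction completes the proof. □

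**Remark 2** *The condition $a\le0$ in Theorem 2 is also necessary. For $a>0$, take a unit vector $\omega\perp e$ and put $f_\pm=ae\pm\rho(a)\omega$. By (9), $W_K(f_\pm)=2(1-a^2)$. Since $\langle f_++f_-,x\rangle\ge2a^2$ on $K$, the two non-parallel planks $a^2\le\langle f_\pm,x\rangle\le1$ cover $K$. Each has the relative width $1/2$.*

## 4.4 Monotone case

The next lemma is valid for any sign of $a$. Its proof is the monotone improvement argument familiar from supermodular games (Topkis, 1979).

**Lemma 3** *If the planks (7) cover $K$ and $\langle f_i,d_j\rangle\ge0$ for all $i,j$, then $\sum_i\lambda_i\ge1$.*

**Proof.** Otherwise, choose $\theta_i>\lambda_i$ with $\sum\theta_i=1$. For $A\subset\{1,\dots,N\}$, put

$$x_A=\sum_{j\in A}\theta_jx_j^++\sum_{j\notin A}\theta_jx_j^-\in K.$$

Let $A$ be a maximal set such that $\langle f_j,x_A\rangle>\mu_j+\lambda_j$ for all $j\in A$. It exists because the empty set has this property. The point $x_A$ belongs to some $P_i$, and necessarily $i\notin A$.

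Adding $i$ to $A$ shifts $x_A$ by $2\theta_id_i$. This increases $\langle f_i,x_A\rangle$ by $2\theta_i>2\lambda_i$ and decreases none of the values $\langle f_j,x_A\rangle$. Thus, $A\cup\{i\}$ has the same property, which contradicts the maximality. □

# 5 Solution of the Game with Several Defenders

**Theorem 3** *Let $\sigma<1$. For any controller, any $N$, and any $\mathcal T$ and $r$ as in Section 2.1, the following statements hold.*

*(a) The inequality $\gamma V_N^s\le V_N\le V_N^s$ is valid. In particular, $V_N^s<1.08\,V_N$.*

*(b) If $|w_0|\le m$, then*

$$V_N=\frac1{2N}\min_{t\in\mathcal T}\frac{W(t)}{r(t)}.\tag{19}$$

*The optimal plans are exactly the salvos of Proposition 2. Every staggered plan satisfies $J(\pi)>V_N$.*

*(c) If $k$ is positive and log-concave on $(0,t_f+t_c]$, then (19) also holds for $|w_0|>m$.*

**Proof.** Due to (8) and (14), the covering generated by a plan $\pi$ satisfies

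$$\sum_i\lambda_i\le J(\pi)/V_N^s.\tag{20}$$

Theorem 1 now gives (a). For $|w_0|\le m$, it gives (19).

Let $|w_0|\le m$ and $J(\pi)=V_N^s$. Then $\sum\lambda_i=1$, and by Theorem 2 all the functions $h_{t_i}$ are proportional. If $t_i<t_j$, then $h_{t_i}$ vanishes on $(t_i,t_j)$, while $h_{t_j}$ does not. Hence, $\pi$ is a salvo. This proves (b).

Let us proceed to (c). Here $g>0$, and all the numbers $\langle h_t,e\rangle$ have the same sign. Put $\varphi_t=h_t/g\ge0$. For $\tau<t$,

$$\frac{d}{d\tau}\ln\varphi_t(\tau)=(\ln k)'(t_f+t_c-\tau)-(\ln k)'(t-\tau)\le0,$$

and $\varphi_t(\tau)=0$ for $\tau\ge t$. Thus, $\varphi_t$ is continuous, non-increasing and non-constant. In particular, the component $v_t$ of $h_t$ orthogonal to $g$ is non-zero.

By Chebyshev's integral identity,

$$2\|g\|^2\langle v_t,v_{t'}\rangle=\int_0^{t_f}\!\!\int_0^{t_f}\big(\varphi_t(\tau)-\varphi_t(\tau')\big)\big(\varphi_{t'}(\tau)-\varphi_{t'}(\tau')\big)g^2(\tau)g^2(\tau')\,d\tau d\tau'\ge0.$$

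Each $f_i$ is a positive multiple of $h_{t_i}$. Therefore, by (10),

$$\langle f_i,d_j\rangle=\xi_j\langle v_i,\omega_j\rangle+|c_i|\eta_j\ge0.$$

Lemma 3 and (20) yield (19). □

**Corollary 1** *Subject to the condition of either (b) or (c), the least number of defenders that can guarantee capture is $\lceil\min_{\mathcal T}W/(2r)\rceil$. Moreover, defenders with individual lethal radii $r_i>0$, arriving at the instants $t_i$, can guarantee capture only if*

$$\sum_i\frac{2r_i}{W(t_i)}\ge1.$$

**Proof.** The first statement follows from (19) and Proposition 2. The second is Theorem 1 or Lemma 3, applied to the planks $|y_e(t_i)-y_i|\le r_i$. □

**Remark 3** *The condition of (c) holds for the ideal controller $F=1$ and for any series connection of first-order lags. Indeed, $k$ is then a convolution of the ramp with one-sided exponentials, and convolution preserves log-concavity (Prékopa, 1973). Statement (b) needs no such condition. It includes oscillatory and non-minimum-phase controllers.*

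**Remark 4** *The planar geometry is essential. Consider a spatial engagement with two identical lateral channels and a common energy budget. Let $y^0=0$, and let the terminal constraint be inactive. Take $\mathcal T=\{t_1,t_2\}$ and $r(t_i)=\|h_{t_i}\|$. A disc cannot be covered by two smaller discs, so $V_2^s=R$.*

*Let $\chi\in(-1,1)$ be the cosine of the angle between $h_{t_1}$ and $h_{t_2}$. For the staggered plan with $y_1=y_2=0$, the sum of the two squared normalized misses is at most $(1+|\chi|)R^2$. Hence, $V_2\le R\sqrt{(1+|\chi|)/2}<V_2^s$.*

# 6 Game with a Hard Control Constraint

Now, let the amplitude bound, normalized to $a_e^{\max}=1$, act during the entire flight instead of the energy budget. In this section, $J$, $W$, $V_N$ and $V_N^s$ are defined for the set

$$U^\infty=\{u:\ |u(t)|\le1\ \text{a.e.},\ |w_0+\langle g,u\rangle|\le m\},$$

which is assumed to be non-empty. Equation (14) remains valid with the same proof.

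**Proposition 4** *If $k$ is positive and log-concave on $(0,t_f+t_c]$, then $V_N=V_N^s$ for the set $U^\infty$.*

**Proof.** Let $u^+$ equal $1$ on $[0,\tau_+)$ and $-1$ afterwards, where $\tau_+\in[0,t_f]$ is the largest instant for which $w_0+\langle g,u^+\rangle\le m$.

If $\tau_+=t_f$, then $u^+\ge u$ for all $u\in U^\infty$. Hence, $u^+$ is admissible and maximizes every $y_e(t)$. Otherwise, $w_0+\langle g,u^+\rangle=m$. Since $\varphi_t$ is non-negative and non-increasing, for every $u\in U^\infty$,

$$\langle h_t,u^+-u\rangle=\big\langle(\varphi_t-\varphi_t(\tau_+))g,\,u^+-u\big\rangle+\varphi_t(\tau_+)\langle g,u^+-u\rangle\ge0.$$

By symmetry, a single admissible control $u^-$ minimizes every $y_e(t)$. Along the segment $[u^-,u^+]$, each $y_e(t_i)$ runs affinely through its whole corridor. If $V_N^s>0$, each defender therefore covers at most the fraction $J(\pi)/(NV_N^s)$ of this segment, which yields $J(\pi)\ge V_N^s$. The case $V_N^s=0$ is trivial. □

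For controllers of arbitrary order, the question contains Bang's whole conjecture. The reason is that a nearly infeasible terminal constraint cuts a simplex-like corner from the cube $|u|\le1$; compare the reduction of the conjecture to simplices in (Ambrus, 2010).

**Theorem 4** *The following statements are equivalent.*

*(A) For every convex body in $\mathbb R^n$, $n\ge1$, the relative widths of finitely many planks covering it sum to at least one.*

*(B) For the set $U^\infty$ and $r\equiv1$, the equality $V_N=V_N^s$ holds for every stable controller with $F(0)=1$, all $t_f,t_c>0$, all $w_0$ with $U^\infty\ne\emptyset$, all finite $\mathcal T$ and all $N$.*

**Proof.** *(A) implies (B).* We can assume that $V_N^s>0$. For a given plan, the attainable vectors $(y_e(t_1),\dots,y_e(t_N))$ form a convex body in their affine hull, and no coordinate is constant on it. For any $\ell>J(\pi)$, this body is covered by planks of the relative widths $2\ell/W(t_i)\le\ell/(NV_N^s)$. Thus, (A) gives $\ell\ge V_N^s$.

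*(B) implies (A).* Assume that a convex body is covered by planks of total relative width less than one. We construct a game violating (B).

As in (Ball, 1991), cover each plank by parallel planks of relative width $1/N_1$. For a large integer $N_1$, their total number $N$ is less than $N_1$. Place the origin in the body, and map the body into $\mathbb R^N$ by the properly scaled normals of these planks. We obtain a compact convex set $Z\ni0$ on which each coordinate has a range of length one, and numbers $\mu_i$ such that

$$\min_i|z_i-\mu_i|\le\frac1{2N_1},\qquad z\in Z.$$

Choose $\varepsilon>0$ so that

$$\frac1{2N_1}+\varepsilon<\frac{1-2\varepsilon}{2N}.\tag{21}$$

Below, distances between sets are Hausdorff distances in the maximum norm. It is sufficient to find a game with $\mathcal T=\{1,\dots,N\}$ in which the attainable vectors $(y_e(1),\dots,y_e(N))$ form a translate of $\delta Z'$, where $\delta>0$ and $Z'$ is within $\varepsilon$ of $Z$. Indeed, $V_N/\delta$ then does not exceed the left-hand side of (21), while $V_N^s/\delta$ is at least its right-hand side.

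Put $t_f=N$ and $t_c=N+1$. For a continuous function $k$ on $[0,2N+1]$ with $k(0)=0$ and $g>0$, denote

$$h=(h_1,\dots,h_N),\qquad\Gamma=h/g,\qquad Z_k=\operatorname{conv}\big(\{0\}\cup\Gamma([0,N])\big).$$

The function $h$ depends only on the values of $k$ on $[0,N]$, and $g$ depends only on its values on $[N+1,2N+1]$.

Take a continuous curve $z:[0,1]\to Z$ with $z(0)=z(1)=0$, whose convex hull is within $\varepsilon/3$ of $Z$. Define $k_0$ on $[0,N]$ by $k_0(i-\tau)=z_i(\tau)$, $\tau\in[0,1]$. Then $h=z$ on $[0,1]$. Define $k_0$ on $[N+1,2N+1]$ by

$$g(\tau)=1\ \text{ for }\tau\le1,\qquad g(\tau)=1+3|h(\tau)|_\infty/\varepsilon\ \text{ for }\tau\ge1,$$

and interpolate linearly on $[N,N+1]$. The function $k_0$ is continuous, and $k_0(0)=0$. Since $|\Gamma|_\infty\le\varepsilon/3$ on $[1,N]$, the set $Z_{k_0}$ is within $\varepsilon/3$ of $Z$.

By the Weierstrass theorem, $k_0$ is a uniform limit of the functions $k(t)=t+\exp(-t)\sum_{j=1}^l\alpha_jt^j$. These are the ramp responses of the controllers

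$$F(s)=1+s^2\sum_{j=1}^l\frac{\alpha_jj!}{(s+1)^{j+1}},$$

which are proper and stable and satisfy $F(0)=1$. Fix one for which $g>0$ and $Z_k$ is within $2\varepsilon/3$ of $Z$.

Finally, take $w_0=m+\int_0^Ng\,d\tau-\delta$, where $0<\delta\le2m$, and substitute $\nu=g(u+1)/\delta$. The condition $u\in U^\infty$ becomes

$$0\le\nu\le2g/\delta,\qquad\int_0^N\nu\,d\tau\le1.$$

By (1), the attainable set is a translate of $\delta Z'_\delta$, where $Z'_\delta$ consists of the vectors $\int_0^N\Gamma\nu\,d\tau$. These sets are convex, contain the origin, lie in $Z_k$ and increase as $\delta\to0$. By concentrating $\nu$ near a point, we see that each $\Gamma(\tau)$ belongs to the closure of their union. Hence, they converge to the compact set $Z_k$. For small $\delta$, the set $Z'_\delta$ is within $\varepsilon$ of $Z$, which completes the proof. □

# 7 Special Case: First-Order Attacker

For $F(s)=1/(1+\tau_es)$, the ramp response is $k(t)=\tau_e\psi(t/\tau_e)$, where $\psi(t)=\exp(-t)+t-1$. It is positive and log-concave for $t>0$, because

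$$(\psi')^2-\psi\psi''=1-(1+t)\exp(-t)>0.$$

Due to Theorem 3 and Proposition 4, a salvo is optimal for every feasible initial position, under either the energy bound or the amplitude bound.

For a numerical illustration, we take the values $t_f=1$ s, $t_c=0.9$ s, $\tau_e=0.1$ s and $m=32.5$ m from (Turetsky & Glizer, 2018). In addition, let $R=50$ m/s$^{3/2}$, $w_0=-20$ m, $y^0(t)=w_0t/(t_f+t_c)$ and $\mathcal T=\{0.8,0.9,1\}$ s. Then $\|g\|^2=1.773$, $a=-0.188$ and $b=0.788$. Thus, the attacker is on course, and $K$ is not symmetric. At all three instants, $q^+=b$ and $q^-=a$. The results of (9) are presented in Table 1.

Table 1: Corridor widths

| $t$, s | $r(t)$, m | $\Vert h_t\Vert^2$ | $\langle h_t,g\rangle$ | $W(t)$, m | $W/(2r)$ |
|---|---|---|---|---|---|
| 0.8 | 3.0 | 0.1152 | 0.3897 | 28.0 | 4.67 |
| 0.9 | 3.5 | 0.1715 | 0.4960 | 32.6 | 4.66 |
| 1.0 | 4.0 | 0.2438 | 0.6123 | 36.8 | 4.60 |

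By Corollary 1, four defenders cannot guarantee capture, however they are distributed among the three instants. For $N=5$, the optimal plan is unique up to the numbering of the defenders. All of them arrive at $t=1$ s, at the lateral coordinates $-20.0$, $-12.6$, $-5.3$, $2.1$ and $9.5$ m. The guaranteed miss distance is $3.68$ m.

# 8 Conclusions

A planar open-loop defense by several defenders against an energy-bounded attacker was reduced to a covering of a spherical segment by planks. Bang's affine plank inequality and its equality case were established for the segments containing the center of the ball. Consequently, against an attacker that starts on course, every optimal plan is an evenly spaced salvo at an instant where the corridor is narrowest relative to the lethal radius. This holds for controllers of any order.

For an attacker that starts off course, optimality of a salvo was proven for positive log-concave ramp responses. For general controllers, only the bound $V_N\ge\gamma V_N^s$ was obtained, and it remains open whether $\gamma$ can be replaced by one. Under a hard control constraint, the general question was shown to be equivalent to Bang's conjecture. Spatial engagements, where staggering can help, and randomized plans require further investigation.

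# References

Akopyan, A., & Polyanskii, A. (2026). A short proof of Ball's plank theorem. arXiv:2609.36163.

Ambrus, G. (2010). *Appendix: Plank problems*. Manuscript.

Bakaev, E., & Yehudayoff, A. (2026). A note on the affine plank conjecture. arXiv:2602.20290.

Ball, K. (1991). The plank problem for symmetric bodies. *Inventiones Mathematicae*, 104, 535–543. Theorem numbering as in arXiv:math/9201218.

Bang, T. (1951). A solution of the "plank problem". *Proceedings of the American Mathematical Society*, 2, 990–993.

Gardner, R. J. (1988). Relative width measures and the plank problem. *Pacific Journal of Mathematics*, 135, 299–312.

Lipman, Y., & Shinar, J. (1995). A linear pursuit-evasion game with a state constraint for a highly maneuverable evader. In *New Trends in Dynamic Games and Applications*. Birkhäuser.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum*, 34, 335–343.

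Rubinsky, S., & Gutman, S. (2014). Three-player pursuit and evasion conflict. *Journal of Guidance, Control, and Dynamics*, 37(1).

Shaferman, V., & Oshman, Y. (2016). Stochastic cooperative interception using information sharing based on engagement staggering. *Journal of Guidance, Control, and Dynamics*, 39(9).

Su, W., Li, K., & Chen, L. (2017). Coverage-based cooperative guidance strategy against highly maneuvering target. *Aerospace Science and Technology*, 71.

Topkis, D. M. (1979). Equilibrium points in nonzero-sum $n$-person submodular games. *SIAM Journal on Control and Optimization*, 17, 773–787.

Turetsky, V., & Glizer, V. Y. (2018). Defender-attacker-target game: Open-loop solution. arXiv:1803.01663.

Verreault, W. (2026). Plank theorems and their applications: A survey. *Bulletin of the London Mathematical Society*, 58, e70230.
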